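\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vp}{V_{\mathrm{perm}}}
\newcommand{\Vs}{V_{\mathrm{str}}}

\title{A short proof of variance reduction\\ for stratified Shapley value estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data Shapley values are usually estimated by sampling, so a valuation is only as reproducible as its estimator.
Wu, Jia, Lin, Huang and Chang stratify coalitions by size. Their main theorem identifies the allocation of samples with the least variance and shows that it does at least as well as permutation sampling.
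We prove both assertions at once, by summing one elementary inequality over the strata.
We also give a self-contained proof of their sample complexity bound, which lowers its factor $\log^2 n$ to $\log n$.
Finally, an example shows that two conventions implicit in their statements cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
A market for training data needs a rule that turns the performance of a learned model into a value for each data point.
A common choice is the Shapley value~\citep{shapley}, known in this setting as data Shapley~\citep{ghorbani,jia}.
Since it is an average over exponentially many subsets, it is normally estimated, for example from random permutations of the data~\citep{castro09}.
Different runs then give different prices, and it is desirable to keep their variance small.

For this purpose \citet{wu} proposed \textit{variance reduced data Shapley} (VRDS), which samples the coalitions of each size separately.
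Their main theorem makes two assertions: the best sample sizes are proportional to the standard deviations of the strata, and the resulting variance is at most that of permutation sampling.
They prove the first with Lagrange multipliers, and the second with the law of total variance and the Cauchy--Schwarz inequality.
They go on to derive a practical allocation and to bound its sample complexity through a Bernstein-type inequality of \citet{burgess}.

We ask two questions: \textit{Do the two assertions need two proofs? Does the sample complexity bound need a Bernstein-type inequality?}
The answer to both is no.
The variances of the two estimators are values of a single function, which depends on a center and a sample size for each stratum.
Stratified sampling centers each stratum at its own mean. Permutation sampling corresponds to a common center and equal sample sizes.
Minimizing this function by completing a square therefore proves the whole theorem.
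For the sample complexity, the ranges of the strata suffice, and they give a better bound.

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:vrds} states the three theorems, numbered as in \citet{wu}.
Section~\ref{sec:example} examines their hypotheses, and Section~\ref{sec:conclusion} concludes.
The proofs are collected in the Appendix.

\section{Related Work and Contribution}\label{sec:related}
The optimal allocation is classical in survey sampling~\citep{neyman}, and \citet{stuart} derived it from the Cauchy--Schwarz inequality.
Textbooks compare it with simple random sampling by way of proportional allocation, and write the two differences of variances as sums of squares~\citep{cochran,rice}.
The shortest earlier proof we know is the version of this argument in the introduction of \citet{etore}.
It has three steps: bound the stratified variance by Jensen's inequality, decompose the unstratified variance to bound it from below, and recognize this second bound as the variance of proportional allocation.
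We let the centers vary in the first step, so that it covers the other two.
The facts we use, that the mean minimizes squared error and that $a^2\ge 2ab-b^2$, also underlie the classical proof.
Our contribution to the main theorem is the single minimization. It shortens the proof of \citet{wu} considerably, while the saving over the already brief classical proof is modest.

Stratification has also been studied for Shapley values.
\citet{castro17} use it with optimal allocation.
\citet{maleki} and \citet{watson} apply Hoeffding's inequality in each stratum and require all strata to be accurate together, which puts $n$ into the confidence term.
\citet{burgess} bound the total error using variance information.
We instead apply the method of \citet{hoeffding} once, to the whole estimator, in the form given by \citet[Lemma~2.2]{blm}.
This use of it is known for general stratified sampling; see, for example, \citet[Proposition~10]{huang}.
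We write the argument out in full and observe that it improves the bound for VRDS.

The paper contributes the following.
\begin{itemize}
\item Proving both parts of the main theorem of \citet{wu} from one inequality, with no multipliers, no decomposition of the total variance and no intermediate estimator. The same line gives uniqueness and the cases of equality.
\item Proving their sample complexity bound without quoting a concentration inequality, and saving a factor of order $\log n$ for their harmonic allocation.
\item Showing that real sample sizes in the first result, and the normalization of the range in the second, are needed.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
This section describes the quantity to be estimated and the baseline estimator.

\subsection{Shapley Value}
Let $N=\{1,\dots,n\}$ index the training data, and let $U:2^N\to\mathbb{R}$ be any utility function, such as the test accuracy of a model trained on a subset.
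The function $U$ is fixed, and all probabilities refer to the sampling algorithm. We need no assumption on how the data were generated.

Fix a data point $i$, which we omit from the notation, and put $X(S)=U(S\cup\{i\})-U(S)$.
Stratum $k$ consists of the $k$-element subsets of $N\setminus\{i\}$. Sums over strata run from $0$ to $n-1$.
Let $X_k$ be the value of $X$ at a uniformly random member of stratum $k$. Write $\phi_k$ for its mean, $\sigma_k$ for its standard deviation and $r_k=\max X_k-\min X_k$ for its range.
The Shapley value of $i$ is
\[
\phi=\frac1n\sum_k\phi_k .
\]

\subsection{Permutation Sampling for Data Shapley}
Permutation sampling draws $m$ independent uniform permutations of $N$ and averages $X(P)$, where $P$ is the set of points preceding $i$.
The size of $P$ is uniform on $\{0,\dots,n-1\}$, and given its size, $P$ is uniform in its stratum.
So the estimator has mean $\phi$ and variance
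\begin{equation}\label{eq:perm}
\Vp=\frac1m\,\E\,(X(P)-\phi)^2=\frac1{mn}\sum_k\E\,(X_k-\phi)^2 .
\end{equation}

For $\epsilon>0$ and $0<\delta<1$, we call an estimator an $(\epsilon,\delta)$-\textit{approximation} if it lies within $\epsilon$ of $\phi$ with probability at least $1-\delta$.
All three theorems rest on the fact that, for a random variable $Y$ with finitely many values and any real $c$,
\begin{equation}\label{eq:mean}
\E\,(Y-c)^2=\Var Y+(\E Y-c)^2\ge\Var Y .
\end{equation}

\section{Variance Reduced Data Shapley}\label{sec:vrds}
We first treat the optimal allocation and then the allocation used in practice.

\subsection{Stratified Sampling and Its Optimal Allocation}
Take $m_k$ copies $X_{k,1},\dots,X_{k,m_k}$ of each $X_k$, all independent. The stratified estimator is unbiased. It and its variance are
\begin{equation}\label{eq:str}
\hat\phi=\frac1n\sum_k\frac1{m_k}\sum_{j=1}^{m_k}X_{k,j},
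\qquad
\Vs=\frac1{n^2}\sum_k\frac{\sigma_k^2}{m_k}.
\end{equation}
As in \citet{wu}, we minimize $\Vs$ over real sample sizes: an \textit{allocation} is a list of real numbers $m_k\ge0$ with sum $m$.
We set $0/0=0$ and $a/0=\infty$ for $a>0$, so that a stratum on which $X$ is constant contributes no variance.

\begin{theorem}\label{thm:main}
Let $V^*=\bigl(\sum_k\sigma_k\bigr)^2/(mn^2)$.
\begin{enumerate}
\item[(a)] The minimum of $\Vs$ over all allocations is $V^*$. If some $\sigma_k$ is positive, the unique minimizer is
\begin{equation}\label{eq:neyman}
m_k^*=m\,\frac{\sigma_k}{\sum_j\sigma_j},\qquad k=0,\dots,n-1 .
\end{equation}
Otherwise every allocation is a minimizer.
\item[(b)] $V^*\le\Vp$, with equality if and only if all strata have the same mean and the same standard deviation.
\end{enumerate}
\end{theorem}

\begin{remark}
Strata $0$ and $n-1$ each contain one coalition, so $\sigma_0=\sigma_{n-1}=0$. Hence \eqref{eq:neyman} always lies on the boundary of the set of allocations. A multiplier argument has to treat such strata separately, whereas our inequality covers them.
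The integer sample sizes $\max\{1,\lceil m_k^*\rceil\}$ give variance at most $V^*$ with at most $m+n$ draws.
\end{remark}

Theorem~\ref{thm:main} requires the $\sigma_k$, which are unknown in applications. The next statement replaces them by upper bounds of a prescribed shape.

\begin{theorem}\label{thm:range}
Let $f$ be any positive non-increasing function on $\{0,\dots,n-1\}$. There is a constant $d>0$ such that
\[
\sigma_k^2\le\frac{r_k^2}{4}\le\frac{d^2f(k)^2}{16},\qquad k=0,\dots,n-1 .
\]
Replacing $\sigma_k$ by the bound $df(k)/4$ in \eqref{eq:neyman} gives the allocation $\tilde m_k=mf(k)/\sum_jf(j)$.
\end{theorem}

\subsection{Sample Complexity Analysis of VRDS}
Rounding $\tilde m_k$ gives Algorithm~\ref{alg:vrds}, which is Algorithm~2 of \citet{wu}.
They print $\min$ in place of $\max$ in its first step. We read this as a misprint, since their proof uses $m_k\ge\tilde m_k/2$.

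\begin{algorithm}[ht]
\caption{VRDS for one data point}\label{alg:vrds}
\begin{algorithmic}[1]
\REQUIRE Utility $U$, data point $i$, sampling number $m$, positive non-increasing function $f$.
\STATE Set $m_k:=\max\{1,\lfloor\tilde m_k\rfloor\}$ for $k=0,\dots,n-1$.
\STATE While $\sum_km_k<m$, add one to $m_0,m_1,\dots$ in turn.
\STATE Draw $m_k$ uniform coalitions from each stratum $k$, independently, and return $\hat\phi$ from \eqref{eq:str}.
\end{algorithmic}
\end{algorithm}

To state the bound, put
\[
L=\log\frac2\delta,\qquad
A=\frac1{n^2}\sum_jf(j)\sum_k\frac1{f(k)},\qquad
\rho=\frac{\sum_jf(j)}{nf(n-1)} .
\]

\begin{theorem}\label{thm:tail}
Let $r>0$ satisfy $r_k\le r$ for all $k$. Algorithm~\ref{alg:vrds} returns an $(\epsilon,\delta)$-approximation whenever
\begin{equation}\label{eq:new}
m\ge r^2A\,\frac{L}{\epsilon^2}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $r\le1$, it suffices that
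\begin{equation}\label{eq:old}
m\ge\max\Bigl\{\frac{16}{17}A,\ 2\rho^2\Bigr\}\frac{L}{\epsilon^2}.
\end{equation}
\item[(b)] If $f(k)=1/(k+1)$, it suffices that $m\ge r^2(\log n+1)L/\epsilon^2$. If also $r\le2$, then $m\ge2(\log n+1)^2L/\epsilon^2$ suffices as well.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:old} and the last condition in (b) are the two bounds of \citet{wu}, whose proof assumes that the range is at most $1$.
A utility with values in $[0,1]$, such as accuracy, guarantees only $r_k\le2$. Part (b) shows that their harmonic bound holds for all such utilities.
\end{remark}

\section{An Example}\label{sec:example}
We took two conventions from the proofs of \citet{wu}: real sample sizes in Theorem~\ref{thm:main}, and $r\le1$ in Theorem~\ref{thm:tail}(a).
One family of games shows that the statements fail without them. It plays no part in the proofs of the theorems.

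\begin{proposition}\label{prop:example}
There are $\delta\in(0,1)$ and, for arbitrarily large $n$, utilities $U:2^N\to\{0,1\}$ with $U(\varnothing)=0$ such that the following hold for $m=\lfloor3n/2\rfloor$.
\begin{enumerate}
\item[(a)] Every integer allocation has $\Vs>\Vp$.
\item[(b)] For $f\equiv1$ and $\epsilon=\sqrt{2L/m}$, condition \eqref{eq:old} holds, but Algorithm~\ref{alg:vrds} does not return an $(\epsilon,\delta)$-approximation.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The optimal allocation for VRDS and its advantage over permutation sampling both follow from minimizing one function, stratum by stratum.
The sample complexity bound follows from the ranges alone, with a single factor of $\log n$ for the harmonic allocation.
The variance comparison concerns the optimal real allocation. A rounded allocation chosen through $f$ need not inherit it.

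\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{Appendix~\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}
For real centers $c_k$ and an allocation $(x_k)$, let
\[
Q=\frac1{n^2}\sum_k\frac{\E\,(X_k-c_k)^2}{x_k}.
\]
By \eqref{eq:str} and \eqref{eq:perm}, $Q=\Vs$ when $(c_k,x_k)=(\phi_k,m_k)$, and $Q=\Vp$ when $(c_k,x_k)=(\phi,m/n)$.

Put $\lambda=\frac1m\sum_k\sigma_k$. By \eqref{eq:mean} and $(\sigma_k-\lambda x_k)^2\ge0$,
\[
\frac{\E\,(X_k-c_k)^2}{x_k}\ \ge\ \frac{\sigma_k^2}{x_k}\ \ge\ 2\lambda\sigma_k-\lambda^2x_k,
\]
and the two ends are equal exactly when $c_k=\phi_k$ and $\sigma_k=\lambda x_k$.
(If $x_k=0$, the left side is infinite unless $X_k\equiv c_k$, and then all three expressions vanish.)
The right sides sum to $2\lambda^2m-\lambda^2m=n^2V^*$.
Thus $Q\ge V^*$, with equality exactly when $c_k=\phi_k$ and $\sigma_k=\lambda x_k$ for all $k$.
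The first choice of $(c_k,x_k)$ gives (a), and the second gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:range}}
If $Y$ takes values in an interval of length $\ell$, then \eqref{eq:mean} with $c$ its midpoint gives Popoviciu's inequality,
\begin{equation}\label{eq:pop}
\Var Y\le\ell^2/4. \tag{B.1}
\end{equation}
Apply this to $X_k$, and take any positive $d\ge2\max_kr_k/f(k)$. The factor $d/4$ cancels in \eqref{eq:neyman}. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}
(1) We first prove that \eqref{eq:new} suffices, by Hoeffding's method.
The error $\hat\phi-\phi$ is the sum of the independent centered variables $(X_{k,j}-\phi_k)/(nm_k)$.
Let $Y$ be one of them, and let $g(t)=\log\E e^{tY}$. Then $g(0)=g'(0)=0$ and
\[
g''(t)=\E[wY^2]-(\E[wY])^2,\qquad w=e^{tY}/\E e^{tY}.
\]
This is the variance of $Y$ under the probability with density $w$. Under that probability $Y$ still lies in an interval of length $r/(nm_k)$.
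So \eqref{eq:pop} gives $g''\le r^2/(4n^2m_k^2)$, and hence $g(t)\le t^2r^2/(8n^2m_k^2)$ for all real $t$.
Summing over the draws and using $\tilde m_k<m_k+1\le2m_k$, we get
\[
\log\E e^{t(\hat\phi-\phi)}\le\frac{t^2r^2}{8n^2}\sum_k\frac1{m_k}\le\frac{t^2r^2}{4n^2}\sum_k\frac1{\tilde m_k}=\frac{t^2r^2A}{4m}.
\]
Markov's inequality with $t=\pm2m\epsilon/(r^2A)$ now gives
\[
\PP\bigl(|\hat\phi-\phi|\ge\epsilon\bigr)\le2\exp\Bigl(-\frac{m\epsilon^2}{r^2A}\Bigr),
\]
which is at most $\delta$ under \eqref{eq:new}.

(2) We now deduce the special cases.
Since $f(k)\ge f(n-1)$, we have $A\le\rho$ and $\rho\ge1$. So $A\le2\rho^2$, which gives (a).
For (b), let $H=\sum_k1/(k+1)\le\log n+1$. Then $A=\frac12(1+\frac1n)H\le H$, which gives the first claim.
If $n\ge2$, then $1+\frac1n\le H$, so $4A\le2H^2$, which gives the second. If $n=1$, the estimator is exact. \qed

\subsection{Proof of Proposition~\ref{prop:example}}
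Let $n\to\infty$ with $n-1$ a power of $2$, so that $\binom{n-1}{k}$ is even for $0<k<n-1$.
Set $U(S)=1$ on exactly half of each of these strata, and $U(S)=0$ for all other $S\subseteq N\setminus\{i\}$. Set $U(S\cup\{i\})=1-U(S)$.
Then $X_0=X_{n-1}=1$, and every other $X_k$ is a uniform random sign.

(a) Since $|X|=1$, we have $m\Vp\le1$.
If an integer allocation has finite $\Vs$, then $m_k\ge1$ for $0<k<n-1$.
Every positive integer $x$ satisfies $1/x\ge(3-x)/2$, because $(x-1)(x-2)\ge0$.
Therefore
\[
m\Vs\ge\frac{m}{n^2}\cdot\frac{3(n-2)-m}{2}\longrightarrow\frac98 .
\]

(b) Here $A=\rho=1$, so \eqref{eq:old} holds with equality.
The algorithm draws twice from $n/2+O(1)$ strata and once from the others, so $m\Vs\to\frac32\bigl(\frac14+\frac12\bigr)=\frac98$.
The independent centered summands of $\sqrt m\,(\hat\phi-\phi)$ are bounded by $\sqrt m/n\to0$.
By Lindeberg's central limit theorem, their sum converges in law to $\sqrt{9/8}\,G$, where $G$ is standard normal. Thus, for fixed $L$,
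\[
\PP\bigl(|\hat\phi-\phi|>\epsilon\bigr)\longrightarrow\PP\bigl(|G|>\tfrac43\sqrt L\bigr).
\]
The limit is $e^{-(8/9+o(1))L}$ as $L\to\infty$. It therefore exceeds $\delta=2e^{-L}$ once $L$ is fixed large enough. \qed

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart.
\textit{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Burgess and Chapman(2021)]{burgess}
M.~A. Burgess and A.~C. Chapman.
Approximating the Shapley value using stratified empirical Bernstein sampling. In \textit{IJCAI}, pages 73--81, 2021.

\bibitem[Castro et~al.(2009)]{castro09}
J.~Castro, D.~G\'omez and J.~Tejada.
Polynomial calculation of the Shapley value based on sampling. \textit{Computers \& Operations Research}, 36:1726--1730, 2009.

\bibitem[Castro et~al.(2017)]{castro17}
J.~Castro, D.~G\'omez, E.~Molina and J.~Tejada.
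Improving polynomial estimation of the Shapley value by stratified random sampling with optimum allocation. \textit{Computers \& Operations Research}, 82:180--188, 2017.

\bibitem[Cochran(1977)]{cochran}
W.~G. Cochran. \textit{Sampling Techniques}, 3rd edition, Chapter~5. Wiley, 1977.

\bibitem[\'Etor\'e and Jourdain(2007)]{etore}
P.~\'Etor\'e and B.~Jourdain.
Adaptive optimal allocation in stratified sampling methods. arXiv:0711.4514, 2007.

\bibitem[Ghorbani and Zou(2019)]{ghorbani}
A.~Ghorbani and J.~Zou.
Data Shapley: Equitable valuation of data for machine learning. In \textit{ICML}, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang(2025)]{huang}
Y.~Huang. Sampling via Gaussian mixture approximations. arXiv:2509.25232, 2025.

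\bibitem[Jia et~al.(2019)]{jia}
R.~Jia, D.~Dao, B.~Wang, F.~A. Hubis, N.~Hynes, N.~M. G\"urel, B.~Li, C.~Zhang, D.~Song and C.~Spanos.
Towards efficient data valuation based on the Shapley value. In \textit{AISTATS}, 2019.

\bibitem[Maleki et~al.(2013)]{maleki}
S.~Maleki, L.~Tran-Thanh, G.~Hines, T.~Rahwan and A.~Rogers.
Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

\bibitem[Neyman(1934)]{neyman}
J.~Neyman.
On the two different aspects of the representative method. \textit{Journal of the Royal Statistical Society}, 97:558--625, 1934.

\bibitem[Rice(2007)]{rice}
J.~A. Rice. \textit{Mathematical Statistics and Data Analysis}, 3rd edition, Chapter~7. Duxbury, 2007.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley.
A value for $n$-person games. In \textit{Contributions to the Theory of Games II}, pages 307--317, 1953.

\bibitem[Stuart(1954)]{stuart}
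A.~Stuart.
A simple presentation of optimum sampling results. \textit{Journal of the Royal Statistical Society, Series B}, 16:239--241, 1954.

\bibitem[Watson et~al.(2022)]{watson}
L.~Watson, R.~Andreeva, H.-T. Yang and R.~Sarkar.
Differentially private Shapley values for data evaluation. arXiv:2206.00511, 2022.

\bibitem[Wu et~al.(2022)]{wu}
M.~Wu, R.~Jia, C.~Lin, W.~Huang and X.~Chang.
Variance reduced Shapley value estimation for trustworthy data valuation. arXiv:2210.16835, 2022.

\end{thebibliography}
\end{document}
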